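# DILATION ONE EMBEDDING OF SUB-QUADTREES INTO FAULTY CROSSED CUBES WITH THE OPTIMAL EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sub-quadtree is a rooted tree in which every vertex has at most four children. We prove that, for every $\varepsilon>0$ and all sufficiently large $d$, every subgraph of a crossed cube or a hypercube with average degree at least $d$ contains every sub-quadtree with at most $2^{(1-\varepsilon)d}$ vertices. The dimension of the cube and the location of the faults are unrestricted, and the exponent $1$ is best possible. More generally, we determine the optimal exponent for every fixed bound $t\ge2$ on the number of children and every fixed dilation $D$. It equals $1$ exactly when $t\le4^D$. As a consequence, we determine asymptotically the Turán number, in both networks, of every large tree of maximum degree at most five that has no more vertices than the network.

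## 1. Introduction

A parallel machine is judged partly by the data structures that its interconnection network can host. When links and processors fail, the question becomes what the surviving network can still host.

Quadtrees are a standard representation of spatial data, and pruning a quadtree can produce any tree with at most four children per vertex. Selmi, Zerarka and Cheriet [1] considered the particular sub-quadtree $PQT_n$, which is the complete ternary tree with $n$ levels. For $n>8$ they gave a dilation two embedding into Efe's crossed cube [2] of dimension $2n-4$. They proposed the fault-tolerant version as the next problem.

Without faults, complete binary trees are subgraphs of their optimal crossed cubes [3]. Complete trees of larger degree in hypercubes have been studied since Havel and Liebl [4]. For ternary trees, Bezrukov [5] obtained dilation one in dimension $(5/3+o(1))n$, and Gupta, Nelson and Wang [6] obtained dilation three in a smaller dimension. With faults, a typical result is that of Chan, Chin and Poon [7]: the $m$-dimensional hypercube with $m-2$ faults hosts a complete binary tree with $2^{m-1}-1$ vertices.

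The closest work allowing arbitrarily many faults concerns paths. Long [8] proved that a hypercube subgraph of minimum degree $d$ contains a path of length $2^d-1$, which gives length $2^{d/2}-1$ from average degree $d$. Leader and Long [9] showed that average degree $d$ forces a geodesic of length $d$. Crawford, King and Spiro [10] studied an Erdős–Sós problem for rainbow trees in the hypercube, where the trees have about $d$ edges. Expansion and the Friedman–Pippenger theorem [11] give bounded-degree trees of exponential size, but with a smaller exponent than ours. Even in the intact $d$-cube, Hamming balls stop expanding by a factor of four at about $2^{0.73d}$ vertices.

This paper solves the fault-tolerant problem up to a subexponential factor in the size of the tree. For large $d$, **a surviving network of average degree $d$ contains every sub-quadtree with at most $2^{(1-o(1))d}$ vertices**, although its components may have only $2^d$ vertices. Thus, if an adversary destroys a fixed fraction $\varphi<1$ of the links of an $N$-processor crossed cube, every sub-quadtree with at most $N^{1-\varphi-o(1)}$ vertices remains as a subgraph. For example, when $n$ is large, the crossed cube used in [1] contains $PQT_n$ with dilation one after any $20\%$ of its links have failed.

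The proof adapts several known ideas. Tossing coins along a schedule of dimensions comes from the randomized embeddings of Leighton, Newman, Ranade and Schwabe [12]. Increasing walks under a random order of the dimensions appear in [9]. We place vertices using a potential in the manner of Erdős and Selfridge [13], and we handle irregular degrees by a forward and backward argument in the spirit of Lyons and Zheng [14].

Section 2 gives the definitions and the one property of crossed cubes that we need. Section 3 constructs the embedding and proves that its exponent is optimal. Section 4 concludes with open questions.

## 2. PRELIMINARIES

### 2.1. Definition 01

A rooted tree is *$t$-ary* if every vertex has at most $t$ children. A *sub-quadtree* is a $4$-ary tree. For reals $t>1$ and $K\ge1$, a rooted tree is *$(t,K)$-bounded* if every vertex has at most $Kt^j$ descendants at distance $j$, for every $j$. In particular, a $t$-ary tree is $(t,1)$-bounded.

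### 2.2. Definition 02 [2]

The hypercube $Q_m$ and the crossed cube $CQ_m$ have the binary strings $u_{m-1}\dots u_0$ as vertices. Every vertex has one edge of each *dimension* $j\in\{0,\dots,m-1\}$. In $Q_m$, this edge flips $u_j$. In $CQ_m$, it flips $u_j$ and replaces $u_{2i+1}$ by $u_{2i+1}+u_{2i}\pmod 2$ for every $i$ with $2i+1<j$. This is Efe's pair-relation rule in coordinates.

### 2.3. Definition 03

An *embedding* of $T$ into $G$ is an injection $f:V(T)\to V(G)$. Its *dilation* is the largest distance in $G$ between the images of adjacent vertices. For a faulty network, $G$ is the surviving subgraph. We say that $G$ *contains* $T$ if there is an embedding of dilation one.

### 2.4. Definition 04

Let the edges of a finite simple graph be properly coloured, and call the colours dimensions. Given a linear order of the dimensions, a walk is *increasing* if its dimensions strictly increase. The empty walk is allowed. The graph is *sweepable* if, for every linear order, distinct increasing walks with the same start have distinct ends.

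**Lemma 1.** Every subgraph of $Q_m$ or $CQ_m$ is sweepable.

**Proof.** The property passes to subgraphs and is clear for $Q_m$. Two distinct increasing walks from one vertex of $CQ_m$ use different sets $A,B$ of dimensions. Bit $2i$ is changed only by dimension $2i$, so the ends differ if $A\triangle B$ has an even element.

Otherwise, let $2i+1$ be the numerically largest element of $A\triangle B$. Only dimensions at least $2i$ affect bits $2i$ and $2i+1$. Apart from $2i+1$, the two walks use the same such dimensions in the same order. They therefore add the same values to bit $2i+1$, and exactly one of them also flips it. ∎

### 2.5. Notations

Logarithms are binary, $H$ is the binary entropy function, and $|T|$ is the number of vertices of $T$. An edge *meets* a set if it has an end in that set. Asymptotic notation refers to $d\to\infty$. Implied constants may depend on fixed parameters, but never on the host graph, its number of dimensions, or the tree.

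The function $H(\alpha)/\alpha$ decreases from $\infty$ to $2$ on $(0,1/2]$. Put $\alpha_t=1/2$ for $1<t\le4$. For $t>4$, let $\alpha_t\in(0,1/2)$ solve $H(\alpha)=\alpha\log t$. Define
$$\sigma(t)=H(\alpha_t).$$
Thus $\sigma(t)=1$ exactly when $t\le4$, and $\sigma(5)\approx0.983$.

## 3. DILATION ONE EMBEDDING OF SUB-QUADTREES INTO FAULTY CROSSED CUBES

The construction has three parts:

- We show that a random walk which spreads quickly enough can guide an injective embedding.
- We construct such a walk when many edges meet vertices of large degree.
- We construct one when all degrees are $O(d)$.

We first record two counting facts. For hypercubes, the second is a form of the edge-isoperimetric inequality [15].

**Lemma 2.** In a sweepable graph:

1. at most $j!$ walks of length $j$ with pairwise distinct dimensions join two given vertices;
2. every nonempty vertex set $X$ induces a graph of average degree at most $\log|X|$.

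**Proof.** In a uniformly random order, each walk in part 1 is increasing with probability $1/j!$. These events are disjoint.

For part 2, start at a uniform vertex of $X$ and go through the dimensions in order. Whenever the current vertex has an edge of the current dimension inside $X$, cross it if a fair coin shows heads. The position stays uniform, so the expected number of tosses is the average degree. Given the start, distinct runs have distinct ends. Hence the conditional entropy of the end equals the expected number of tosses. This entropy is at most $\log|X|$. ∎

### 3.1. One-by-one vertex embedding

Let each edge of a rooted tree $T$ carry a letter, $\mathsf F$ or $\mathsf S$. For a descendant $u$ of $v$, let $[v,u]$ be the word read from $v$ to $u$. Fix an integer $L\ge1$. Let $W_v$ be the set of words $[v,u]$ of length at most $L$, including the empty word, and let $W$ be the set of nonempty words in $\bigcup_vW_v$.

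A *guide* in $G$ consists of:

- a countable set of states, each state $s$ having a position $x(s)\in V(G)$;
- an initial state $s_0$;
- substochastic matrices $\Pi_{\mathsf F},\Pi_{\mathsf S}$ whose transitions move the position along an edge.

The missing mass $e_\ell(s)=1-\sum_{s'}\Pi_\ell(s,s')$ is the probability of *failure*. For a word $\tau$, let $P_s^\tau(Y)$ be the probability that its steps, taken from $s$, all succeed and end at a position in $Y$.

**Lemma 3.** Let $0<\xi\le1/2$, $0<\gamma\le1$, $\delta=\gamma/10$ and $L^2\ge1+\log|T|$. Let numbers $p(\tau)\in(0,1]$ be given for $\tau\in W$, with a common value $p_*\in(0,1]$ on words of length $L$. Let $h\ge0$ be a function on the states of a guide, with $h(s_0)=0$. Assume the following.

**(a)** $P_s^\tau(y)\le p(\tau)$ for all states $s$, vertices $y$ and words $\tau\in W$.

**(b)** $\sum_{\tau\in W}|\tau|^2(1+\gamma)^{|\tau|}p(\tau)^{\xi^2}\le\delta$.

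**(c)** $|T|p_*^{1-\xi}\le\delta/2$, and $\sum_u p([v,u])^{1-\xi}\le\delta/2$ for every $v$. The sum is over descendants at distances $1,\dots,L-1$.

**(d)** If $v$ has an edge labelled $\ell$ to a child, and $s$ is reachable from $s_0$ by the word from the root to $v$, then
$$(1+\gamma)\Big(e_\ell(s)+\sum_{s'}\Pi_\ell(s,s')h(s')\Big)\le h(s)+\delta.$$

Then $G$ contains $T$.

**Proof.** Put $p(\tau)=p_*$ for all words of length at least $L$. We choose a state $s_v$ for each vertex in depth-first preorder, always treating a child with a largest subtree last. We map $v$ to $f(v)=x(s_v)$.

Say that an ancestor $w$ *waits for* $v$ if $v$ lies in the subtree of a child of $w$ other than the last one. Such a child has at most half of the subtree of $w$. Hence at most $\log|T|$ ancestors wait for $v$.

Once $s_v$ is chosen, define
$$g_v(y)=\sum_{\emptyset\ne\tau\in W_v}(1+\gamma)^{|\tau|}P_{s_v}^\tau(y),\qquad
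B_v(\tau)=\{y:g_v(y)>p(\tau)^{1-\xi}\}.$$
By (a) and (b), $g_v\le\delta$ everywhere. Also,
$$\|P_s^\tau\|_{1+\xi}\le p(\tau)^{\xi/(1+\xi)}\le p(\tau)^{\xi^2}.$$
The triangle inequality and (b) give $\|g_v\|_{1+\xi}\le1$, and therefore
$$|B_v(\tau)|\le p(\tau)^{\xi^2-1}.\tag{1}$$

For $\tau\in W_v$, let $O_v(\tau)$ consist of the images of all vertices preceding $v$, together with the sets $B_w([w,v]\tau)$ for all $w$ waiting for $v$. Put
$$\Phi_v(s)=h(s)+\sum_{\tau\in W_v,\ |\tau|<L}(1+\gamma)^{|\tau|}P_s^\tau(O_v(\tau)).$$
We maintain $\Phi_v(s_v)\le1/2$. The term of the empty word then forces $f(v)\notin O_v(\emptyset)$, so $f$ is injective. At the root we choose $s_0$, whose potential is zero.

Let the next vertex be a child $v'$ of $v$, joined by an edge labelled $\ell$. Let $U$ consist of $v$ and the subtrees of its earlier children. The vertex $v$ waits for every $u\in U\setminus\{v\}$, so $g_v(f(u))\le p([v,u])^{1-\xi}$. By (c),
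$$\sum_{u\in U}g_v(f(u))\le2\delta.\tag{2}$$
For $\tau\in W_{v'}$ with $|\tau|<L$, we have $\ell\tau\in W_v$ and
$$O_{v'}(\tau)\subseteq O_v(\ell\tau)\cup f(U)\cup B_v(\ell\tau).$$

We use this inclusion to bound
$$E=(1+\gamma)\Big(e_\ell(s_v)+\sum_{s'}\Pi_\ell(s_v,s')\Phi_{v'}(s')\Big).$$

- Failure and $h$ contribute at most $h(s_v)+\delta$, by (d).
- The sets $O_v(\ell\tau)$ with $|\ell\tau|<L$ contribute at most $\Phi_v(s_v)-h(s_v)$.
- If $|\ell\tau|=L$, then (1) and (c) give $|O_v(\ell\tau)|\le L^2p_*^{\xi^2-1}$. These sets contribute at most $\delta$, by (a) and (b).
- The set $f(U)$ contributes at most $2\delta$, by (2).
- The sets $B_v(\ell\tau)$ contribute at most $\delta$, by (1), (a) and (b).

Thus $E\le1/2+5\delta=(1+\gamma)/2$. Consequently some $s'$ with $\Pi_\ell(s_v,s')>0$ satisfies $\Phi_{v'}(s')\le1/2$. We choose it as $s_{v'}$. Its position is adjacent to $f(v)$. ∎

### 3.2. First situation: vertices of large degree

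**Lemma 4.** Fix $t>1$, $K\ge1$ and $0<\varepsilon<1/20$. There is a constant $C\ge1$ such that, for large $d$, every sweepable graph of average degree at least $d$ has one of the following properties:

1. it contains every $(t,K)$-bounded tree with at most $2^d$ vertices;
2. it has a subgraph of average degree at least $(1-16\varepsilon)d$ and maximum degree at most $Cd$.

**Proof.** Put $r=\lfloor\varepsilon d\rfloor$, $\Gamma=1+\max\{t^4,2^{4/\varepsilon}\}$ and $C=4\Gamma$. Let the graph have $N$ vertices. After deleting edges, we may assume that it has between $dN/2$ and $dN$ edges. The set $X_0$ of vertices of degree greater than $Cd$ has size at most $2N/C$. If fewer than $8\varepsilon dN$ edges meet $X_0$, deleting them gives property 2.

Otherwise, a uniformly random subset of $X_0$ sends at least $4\varepsilon dN$ edges to its complement in expectation. Fix a subset $X$ that does so, and keep only those edges. Repeatedly delete vertices of $X$ of degree less than $2\Gamma r$, and other vertices of degree less than $2r$. At most $3rN$ edges are lost, so a nonempty bipartite graph remains.

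The guide walks in this graph. It remembers the dimensions of its last $r-1$ steps, and chooses uniformly among the edges of other dimensions. It has at least $r$ choices at every vertex, and at least $\Gamma r$ choices in $X$. For $1\le j\le r$, Lemma 2 bounds the probability of any given endpoint after $j$ steps by
$$j!\,r^{-j}\Gamma^{-\lfloor j/2\rfloor}\le r^{-1}\Gamma^{-\lfloor j/2\rfloor}=:p(\mathsf F^j).$$

Label every tree edge $\mathsf F$, and apply Lemma 3 with $L=r$, $\xi=1/2$, $\gamma=1$ and $h=0$. The guide never fails, so (d) holds. The sum in (b) is $O(r^{-1/4})$ because $\Gamma>2^8$. The sum in (c) is $O(r^{-1/2})$ because $\Gamma>t^4$. Finally, $2^dp_*^{1/2}\to0$ because $\Gamma>2^{4/\varepsilon}$. ∎

### 3.3. Second situation: all degrees are $O(d)$

Throughout this subsection, fix $t>1$, $K\ge1$, $C\ge1$, $0<\alpha<1/2$ and $\varepsilon>0$. Assume that $1/\varepsilon$ is an integer, that $20\varepsilon<H(\alpha)$, and that
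$$\lambda:=2^{(1-\varepsilon)H(\alpha)/\alpha}>t.$$
Let $d=2k$ be a large even integer. Let $G$ be sweepable, with average degree at least $d$ and maximum degree at most $Cd$. Put
$$M=\varepsilon d/4,\qquad q=2^{-(H(\alpha)-6\varepsilon)d}.$$

Replace $G$ by a minimal nonempty induced subgraph of average degree at least $d$. Write $V$ for its vertex set and $N=|V|$. By minimality,
$$\text{every }Y\subseteq V\text{ meets at least }k|Y|\text{ edges}.\tag{3}$$
By Hall's theorem, we can let each vertex *own* $k$ incident edges, with no edge owned twice.

We use two walks. Simple random walk never fails, but spreads too slowly for a complete quadtree. The sweep defined below spreads quickly enough, but occasionally fails.

#### 3.3.1. Simple random walk

The next lemma is an elementary version of the estimates that bound a heat kernel through small sets (compare [16]). We write $P_Y$ for the matrix $P$ with all entries outside $Y\times Y$ replaced by zero.

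**Lemma 5.** Let $P$ be a nonnegative square matrix with row sums at most $1$. Suppose that all its powers have column sums at most $C'$, where $C'\ge1$. For all indices $x,y$ and all $j,\mu\ge1$, there is a set $Y$ with $|Y|\le\mu$ and
$$P^j(x,y)\le P_Y^j(x,y)+C'(j+1)^2/\mu.$$

**Proof.** Let $Y$ consist of the $z$ such that $P^i(x,z)>(j+1)/\mu$ for some $0\le i\le j$. Then $|Y|\le\mu$. The walks from $x$ to $y$ that are outside $Y$ at time $i$ have total weight
$$\sum_{z\notin Y}P^i(x,z)P^{j-i}(z,y)\le C'(j+1)/\mu.$$
Sum over $i$. ∎

**Lemma 6.** There is a constant $\eta\in(0,\alpha/4)$ such that, for $1\le j\le\eta d$, at most $(M/\lambda)^j$ walks of length $j$ join two given vertices of $G$.

**Proof.** Let $P$ be the adjacency matrix divided by $Cd$. Apply Lemma 5 with $C'=1$ and $\mu=2^{\nu j}$, where $\nu$ is a constant. By Lemma 2, the vertices of $Y$ can be ordered so that each has at most $\nu j$ later neighbours in $Y$.

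The upper triangular part of the adjacency matrix of $G[Y]$ has row sums at most $\nu j$ and column sums at most $Cd$. Its operator norm is therefore at most $\sqrt{\nu jCd}$. Hence $\|P_Y\|\le\sqrt{4\nu\eta}$, and
$$P^j(x,y)\le(4\nu\eta)^{j/2}+(4\cdot2^{-\nu})^j.$$
Choose $\nu$, and then $\eta$, so that $4\cdot2^{-\nu}$ and $\sqrt{4\nu\eta}$ are both at most $\varepsilon/(8C\lambda)$. Multiplying by $(Cd)^j$ gives the claim. ∎

Call a nonempty set $X\subseteq V$ a *core* if every $Y\subseteq X$ meets at least $(k-1)|Y|$ edges of $G[X]$.

**Lemma 7.** Let $P$ be the transition matrix of simple random walk on a core. Every power of $P$ has column sums at most $3C$, and
$$P^j(x,y)\le3C\big(e^{-\varepsilon^2j/8}+(j+1)^2q\big).$$

**Proof.** Degrees in the core lie between $k-1\ge d/3$ and $Cd$. Reversibility gives the bound on column sums.

Put $\mu=2^{(1-2\varepsilon)d}\ge1/q$. A subset $Y$ of the core with $|Y|\le\mu$ spans at most $(1-2\varepsilon)k|Y|$ edges, by Lemma 2. It meets at least $(1-\varepsilon)k|Y|$ edges of the core. At least an $\varepsilon$ fraction of the latter edges therefore leave $Y$. So its edge boundary is at least $\varepsilon/2$ times its degree sum.

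Let $\psi\ge0$ be supported on such a set $Y$. Applying this bound to the level sets of $\psi^2$ gives
$$\sum_{xy}|\psi(x)^2-\psi(y)^2|\ge\frac\varepsilon2\sum_x\deg(x)\psi(x)^2,$$
where edges and degrees are those of the core. By Cauchy–Schwarz,
$$\sum_{xy}(\psi(x)-\psi(y))^2\ge\frac{\varepsilon^2}{8}\sum_x\deg(x)\psi(x)^2.$$
Thus the nonnegative reversible matrix $P_Y$ has spectral radius at most $1-\varepsilon^2/8$. It follows that $P_Y^j(x,y)\le\sqrt{3C}\,e^{-\varepsilon^2j/8}$. Apply Lemma 5. ∎

#### 3.3.2. The sweep

By adding unused dimensions, assume that there are $m$ dimensions and that $\varepsilon m$ is an integer. Put
$$m'=(1-\varepsilon)m,\qquad r=\lfloor(1-5\varepsilon)\alpha d\rfloor.$$

A *sweep* starts at a vertex with a uniformly random list of $m'$ distinct dimensions, called the *queue*. The other $\varepsilon m$ dimensions form the *pool*. At each *tick*, a uniform dimension from the pool joins the queue, and the oldest dimension in the queue returns to the pool. If the current vertex has an edge of the chosen dimension, we toss a coin with heads probability $\alpha$. On heads, we *jump* along that edge.

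The initial queue and the chosen dimensions form the *schedule*. It is independent of the coins and the starting vertex, and any $m'$ consecutive terms are distinct. A *step* consists of the ticks up to and including the next jump.

The sweep *fails* at the first tick at which one of the following occurs.

- **(F1)** A coin is tossed, and just before this tick fewer than $M$ edges at the current vertex had their dimension in the pool.
- **(F2)** At least $m'$ ticks have elapsed, and the last $m'$ contain fewer than $r$ jumps.
- **(F3)** A step ends and, for some $\eta d\le j\le r$, the last $j$ steps exist and contain fewer than $(1-\varepsilon)j(1-\alpha)/\alpha$ tails.

**Lemma 8.** Condition on any history without failure, ending at the start of a step. For every vertex $y$:

1. the next step succeeds and ends at $y$ with probability at most $1/M$;
2. the next $j$ steps succeed and end at $y$ with probability at most $\max\{\lambda^{-j},\lambda q\}$.

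Moreover, there is a constant $\theta>0$ such that, for every fixed $\Lambda$ and large $d$, a sweep started at a uniform vertex satisfies:

3. it fails within $\Lambda d$ steps with probability at most $e^{-\theta d}$;
4. for each $y$, it reaches $y$ by one of its first $\Lambda d$ steps, without having failed, with probability $O(d^2)/N$.

**Proof.** *Part 1.* The expected number of tosses in a step is $1/\alpha$. At a toss not causing (F1), the dimension is uniform among at least $M$ possibilities. Such a toss therefore produces a given jump with probability at most $\alpha/M$.

*Part 2.* For $j\le\eta d$, use part 1 and Lemma 6. For $\eta d\le j\le r$, condition on the whole schedule. By (F2), $j$ successful steps take at most $m'$ ticks. Order the dimensions so that the next $m'$ scheduled ones increase.

There is at most one increasing walk from the current vertex to $y$, and it determines every toss up to its last jump. To be counted, it must have $j$ heads and the number of tails required by (F3). Its probability is then at most
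$$\left(\alpha(1-\alpha)^{(1-\varepsilon)(1-\alpha)/\alpha}\right)^j\le\lambda^{-j}.$$
For $j>r$, condition on the history before the last $r$ steps and use $\lambda^{-r}\le\lambda q$.

*Part 3.* Let the process continue regardless of failure. By (F2), each step succeeds or fails within $m'$ ticks, so only the first $\lceil\Lambda d\rceil m$ ticks matter. Below, the constants in $e^{-\Omega(d)}$ depend only on $\alpha,\varepsilon,\eta$.

Given the schedule, every tick has a symmetric stochastic transition matrix. Hence the position at each tick is uniform and independent of the schedule. By symmetry, the pool is a uniform set of $\varepsilon m$ dimensions.

Call a tick *poor* if, just before it, fewer than $(1-\varepsilon)\varepsilon k$ edges owned by the current vertex have their dimension in the pool. The hypergeometric Chernoff bound shows that a given tick is poor with probability $e^{-\Omega(d)}$.

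Event (F1) requires a toss at a poor tick. Given the past, a toss has probability at most $Cd/(\varepsilon m)$. Summing over ticks bounds the probability of (F1) by $O(d^2)e^{-\Omega(d)}$.

For (F2), divide the ticks into $O(d)$ blocks of length $\varepsilon m$. Call a jump *outward* if its starting vertex owns the edge, and *inward* if its final vertex does. No jump is both.

Fix a block. By Markov's inequality, at least $(1-\varepsilon)\varepsilon m$ of its ticks are not poor, except with probability $e^{-\Omega(d)}$. At each such tick, an outward jump has conditional probability at least $\alpha(1-\varepsilon)k/m$. Comparison with a binomial variable shows that the block has at least
$$(1-\varepsilon)^3\varepsilon\alpha k\tag{4}$$
outward jumps, except with probability $e^{-\Omega(d)}$.

The dimensions in the block form a uniform list of distinct dimensions. The initial position is uniform and independent of this list, and the transition matrices are symmetric. Thus the law of the trajectory in the block is invariant under time reversal. Reversal exchanges outward and inward jumps, so (4) also holds for inward jumps, with the same error probability.

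Any $m'$ consecutive ticks contain at least $1/\varepsilon-2$ whole blocks. If both bounds hold in every block, these ticks contain at least
$$(1-2\varepsilon)(1-\varepsilon)^3\alpha d\ge r$$
jumps. So (F2) has probability $O(d)e^{-\Omega(d)}$.

Finally, the numbers of tails in successive steps are independent geometric variables of mean $(1-\alpha)/\alpha$. A Chernoff bound for each of the $O(d^2)$ relevant intervals bounds the probability of (F3) by $O(d^2)e^{-\Omega(d)}$. This proves part 3, with $\theta$ independent of $\Lambda$.

*Part 4.* A given tick is a jump to $y$ with probability $\alpha\deg(y)/(mN)$. Sum over the first $\lceil\Lambda d\rceil m$ ticks. ∎

#### 3.3.3. Combining the two walks

A deep tree cannot follow one sweep indefinitely, because the failure probabilities accumulate. We therefore use the sweep only shortly after the subtree size has dropped substantially.

**Lemma 9.** For large $d$, the graph $G$ contains every $(t,K)$-bounded tree $T$ with $|T|\le2^{(H(\alpha)-9\varepsilon)d}$.

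**Proof.** Choose $0<\xi\le\varepsilon$ with $\lambda^{1-2\xi}\ge t$, and put
$$\kappa=\tfrac13\min\{\ln\lambda,\varepsilon^2/8\},\qquad
\zeta=\xi\kappa\eta,\qquad R=\lfloor1/\zeta\rfloor+1,$$
$$L=\lceil2d/\kappa\rceil,\qquad J=RL,\qquad p_*=2^{-(H(\alpha)-7\varepsilon)d}.$$
Then $J\le\Lambda d$ for the constant $\Lambda=3R/\kappa$. None of these choices depends on $\gamma$, which will be a sufficiently small positive constant. Put $\delta=\gamma/10$.

**Labels.** If the subtree at $v$ has $n_v$ vertices, let the *rank* of $v$ be $\lfloor(\log n_v)/(\zeta d)\rfloor$. There are at most $R$ ranks, and ranks do not increase along downward paths. Label the edge entering $v$ by $\mathsf S$ if $v$ has an ancestor at distance $L$ of the same rank. Otherwise label it $\mathsf F$.

On a path from the root, the vertices of one rank are consecutive. Edges entering the first $L$ of them are labelled $\mathsf F$, and edges entering the others are labelled $\mathsf S$. This has three consequences.

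- A path from the root has at most $R$ maximal runs of $\mathsf F$, and at most $J$ letters $\mathsf F$ in total.
- Every word in $W$ is either $\mathsf F^j$ or $\mathsf F^a\mathsf S^b\mathsf F^c$ with $b\ge1$. In particular, at most $(j+1)^2$ words have length $j$.
- For a word of the second form and any vertex $v$,
$$\#\{u:[v,u]=\mathsf F^a\mathsf S^b\mathsf F^c\}\le2^{\zeta d}Kt^c.\tag{5}$$

To see (5), consider the vertex $z$ at distance $a+b\le L$ from $v$ on the path to $u$. It has the same rank as $v$, so $n_z>2^{-\zeta d}n_v$. There are at most $2^{\zeta d}$ choices for $z$, and at most $Kt^c$ choices of $u$ for each.

**Cores.** We construct cores $V_0,\dots,V_R$, starting with $V_0=V$, which is a core by (3). Write $\beta_i=1-|V_i|/N$. An *$i$-sweep* is a sweep that also fails whenever a step ends outside $V_i$.

Given $V_i$, let $Z$ be the set of starting vertices from which an $i$-sweep fails within $J$ steps with probability greater than $\delta(1+\gamma)^{-J}$. Parts 3 and 4 of Lemma 8 and Markov's inequality give
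$$|Z|/N\le\delta^{-1}(1+\gamma)^J\big(e^{-\theta d}+O(d^2)\beta_i\big).$$

Starting from $G-Z$, repeatedly delete a nonempty set $Y$ that meets fewer than $(k-1)|Y|$ remaining edges. Let $V_{i+1}$ be what is left. The union $Y^*$ of the deleted sets meets at most $(k-1)|Y^*|$ edges of $G-Z$. By (3), it meets at least $k|Y^*|$ edges of $G$. Hence $|Y^*|\le Cd|Z|$, and for large $d$,
$$\beta_{i+1}\le d^4(1+\gamma)^J(e^{-\theta d}+\beta_i).$$
It follows that $\beta_i\le(2d^4(1+\gamma)^J)^ie^{-\theta d}$. We require $(1+\gamma)^{\Lambda R}<e^\theta$. Then every $V_i$ with $i\le R$ is nonempty, and hence is a core.

**The guide.** Every state has an index $i\in\{0,\dots,R\}$ and a position in $V_i$. A *resting* state records nothing else. A *sweeping* state also records the history of an $i$-sweep after a positive number of successful steps. The transitions are as follows.

- An $\mathsf S$-step moves to a uniform neighbour in $G[V_i]$ and gives a resting state of index $i$.
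- An $\mathsf F$-step from a sweeping state continues its sweep.
- An $\mathsf F$-step from a resting state of index $i\ge1$ takes the first step of a new $(i-1)$-sweep. If $i=0$, it fails.

The initial state is any resting state of index $R$. We now check the four conditions of Lemma 3.

**Condition (d).** Put $h=0$ on resting states. For a sweeping state after $j\le J$ steps, let $h$ be $(1+\gamma)^{J-j}$ times the probability that its sweep fails in the next $J-j$ steps. Put $h=0$ if $j>J$.

For an $\mathsf S$-step, the left side of (d) is zero. For an $\mathsf F$-step from a reachable sweeping state, we have $j<J$, and the left side is at most $h(s)$. For an $\mathsf F$-step from a reachable resting state, the index $i$ is positive, because there are at most $R$ runs of $\mathsf F$. The construction of $V_i$ then bounds the left side by $\delta$.

**Condition (a).** Every step reaches a given neighbour with conditional probability at most $1/M$. Thus $P_s^\tau(y)\le1/M$ for every nonempty word. By Lemma 6, $P_s^\tau(y)\le\lambda^{-|\tau|}$ when $|\tau|\le\eta d$. Lemma 8 covers the words $\mathsf F^j$.

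For $\tau=\mathsf F^a\mathsf S^b\mathsf F^c\in W$ with $b\ge1$, put
$$\pi(\tau)=\min\{\lambda^{-a},e^{-\varepsilon^2b/8},\lambda^{-c}\}\le e^{-\kappa|\tau|}.$$
We claim that
$$P_s^\tau(y)\le d^5\max\{\pi(\tau),q\}.\tag{6}$$

Condition on the state at the start of any one of the three runs. Lemma 7 or Lemma 8 bounds the largest point probability at the end of that run. A subsequent $\mathsf S$-run multiplies this bound by at most $3C$, by Lemma 7. A subsequent $\mathsf F$-run starts with a fresh queue, so it multiplies the bound by $O(d^2)$, by part 4 of Lemma 8. The indices used in these runs are determined by $s$ and $\tau$. Taking the best of the three bounds proves (6).

For large $d$, we have $d^5q\le p_*$ and $d^5e^{-\kappa L}\le p_*$. Thus (a) holds with $p(\tau)=p_*$ for $|\tau|=L$, and with the following values for $j=|\tau|<L$:
$$p(\tau)=
\begin{cases}
\max\{p_*,\min\{1/M,\lambda^{-j}\}\},&j\le\eta d\text{ or }\tau=\mathsf F^j,\\
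\max\{p_*,d^5\pi(\tau)\},&\text{otherwise}.
\end{cases}$$

**Condition (b).** Since $L=O(d)$, there is a constant $\kappa'>0$, independent of $\gamma$, such that
$$p(\tau)\le\min\{1/M,e^{-\kappa'|\tau|}\}$$
for all $\tau\in W$ and large $d$. We require $1+\gamma<e^{\kappa'\xi^2}$. The sum in (b) is at most
$$\sum_{j\ge1}j^2(j+1)^2(1+\gamma)^j\min\{1/M,e^{-\kappa'j}\}^{\xi^2},$$
which tends to zero by dominated convergence.

**Condition (c).** We have $|T|p_*^{1-\xi}\le2^{-\varepsilon d}$. This also bounds the total contribution of descendants $u$ with $p([v,u])=p_*$. The other descendants covered by the first line of the definition of $p$ contribute at most
$$\sum_{j\ge1}Kt^j\min\{1/M,\lambda^{-j}\}^{1-\xi}=o(1),$$
because $\lambda^{1-\xi}>t$.

A word covered by the second line has length greater than $\eta d$, so
$$\pi(\tau)^{1-\xi}\le\lambda^{-(1-2\xi)c}e^{-\xi\kappa|\tau|}\le t^{-c}e^{-\zeta d}.$$
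There are $O(d^3)$ such words. By (5), the remaining descendants contribute $O(d^8)(2/e)^{\zeta d}=o(1)$.

Finally, $L^2\ge1+\log|T|$. Lemma 3 applies. ∎

**Theorem 1.** Fix $t>1$, $K\ge1$ and $\varepsilon_0>0$. For all sufficiently large $d$, every sweepable graph of average degree at least $d$ contains every $(t,K)$-bounded tree with at most
$$2^{(\sigma(t)-\varepsilon_0)d}$$
vertices. In particular, this holds for every subgraph of $CQ_m$ or $Q_m$ of average degree at least $d$, with a threshold on $d$ independent of $m$.

**Proof.** Choose $\alpha<\alpha_t$ with $H(\alpha)>\sigma(t)-\varepsilon_0/2$. Then $H(\alpha)/\alpha>\log t$. Choose $\varepsilon<\varepsilon_0/100$ satisfying the assumptions of Section 3.3, and apply Lemma 4.

Its first alternative proves the theorem. In its second alternative, let $d'$ be the largest even integer at most $(1-16\varepsilon)d$. Apply Lemma 9 with $d'$ in place of $d$ and a suitably larger constant $C$. For large $d$, we have $(H(\alpha)-9\varepsilon)d'\ge(\sigma(t)-\varepsilon_0)d$. The last assertion follows from Lemma 1. ∎

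### 3.4. Dilation and dimension of $CQ_m$

For integers $t\ge2$ and $D\ge1$, let $N_{t,D}(d)$ be the largest integer $N$ with the following property: every $t$-ary tree with at most $N$ vertices embeds with dilation at most $D$ into every crossed cube subgraph of average degree at least $d$.

**Theorem 2.** For fixed $t$ and $D$, as $d\to\infty$,
$$\log N_{t,D}(d)=\big(\sigma(t^{1/D})+o(1)\big)d.$$
The same formula holds for hypercube subgraphs. In particular, the exponent is $1$ exactly when $t\le4^D$.

**Proof.** Put $t'=t^{1/D}$. Replace every edge of a $t$-ary tree $T$ by a path of length $D$. The resulting tree is $(t',t)$-bounded and has at most $D|T|$ vertices. Theorem 1 gives the lower bound.

For the upper bound, we may take $d$ to be an integer. The vertices of $CQ_{2d}$ whose even bits are all zero induce $Q_d$, so $Q_d$ is an admissible host in both families. It has $2^d$ vertices, which settles the case $t'\le4$.

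If $t'>4$, fix $\alpha\in(\alpha_{t'},1/2)$. Then $H(\alpha)<\alpha\log t'$. The complete $t$-ary tree of height $\lfloor\alpha d/D\rfloor$ has $\Theta((t')^{\alpha d})$ vertices. An embedding of dilation at most $D$ would put it in a Hamming ball of radius $\alpha d$, which has at most $2^{H(\alpha)d}$ vertices. This is impossible for large $d$. As $\alpha$ decreases to $\alpha_{t'}$, the exponent $\alpha\log t'$ tends to $\sigma(t')$. ∎

**Corollary 1.** Fix $\varphi,\rho\ge0$ with $\varphi+2\rho<1$, and fix $\varepsilon>0$. Let $m$ be sufficiently large. Suppose that at most a fraction $\varphi$ of the links and a fraction $\rho$ of the processors of $CQ_m$ or $Q_m$ fail. Then the surviving network contains every sub-quadtree with at most
$$2^{(1-\varphi-2\rho-\varepsilon)m}$$
vertices. When $\rho=0$, the exponent $1-\varphi$ is best possible.

**Proof.** At least $(1-\varphi-2\rho)m2^{m-1}$ links survive, so Theorem 1 applies with $t=4$. Deleting the links of the highest $\lfloor\varphi m\rfloor$ dimensions leaves components with $2^{m-\lfloor\varphi m\rfloor}$ vertices. ∎

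In particular, for large $n$, the tree $PQT_n$ survives any fraction $\varphi$ of faulty links as soon as
$$m\ge\frac{(\log3+\varepsilon)n}{1-\varphi}.$$
For the complete quadtree with $n$ levels, replace $\log3$ by $2$. Both leading coefficients are optimal. Since $0.8\cdot2>\log3$, this also proves the example in the introduction.

Let $\operatorname{ex}(G,T)$ denote the largest number of edges in a subgraph of $G$ that does not contain $T$.

**Corollary 2.** Uniformly over trees $T$ of maximum degree at most five and integers $m\ge\log|T|$, both $\operatorname{ex}(CQ_m,T)$ and $\operatorname{ex}(Q_m,T)$ equal
$$(1+o(1))\,2^{m-1}\log|T|\qquad\text{as }|T|\to\infty.$$

**Proof.** Rooted at a leaf, $T$ is a sub-quadtree, so Theorem 1 gives the upper bound. For the lower bound, keep the lowest $\lceil\log|T|\rceil-1$ dimensions. Every component then has fewer than $|T|$ vertices. ∎

## 4. Conclusion

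We have determined the exponential size of the $t$-ary trees guaranteed by a large surviving average degree in a crossed cube or a hypercube, for every fixed $t$ and every fixed dilation. Lemma 3 turns a spreading walk into an embedding, Lemmas 4 and 9 supply the walk, and Theorem 2 shows that the exponent cannot be improved. Four children per vertex is the largest number for which dilation one attains the exponent $1$.

The results are asymptotic, and the proof gives no practical threshold for $d$. It remains open whether average degree $d$ forces every sub-quadtree with at most $c2^d$ vertices, for an absolute constant $c>0$. We also do not determine the optimal exponent when a fixed fraction of the processors fail.
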